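# Individual lower bounds for pattern recognition on sets of cost thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Antos proved that a single distribution with a Hölder smooth regression function can make classification almost as slow as regression estimation. When the two kinds of error have different costs, the decision threshold moves away from 1/2. We determine the sets of thresholds on which one distribution can force a given rate. Such a set must have zero Hausdorff measure for the gauge belonging to the rate, and it must be a Hölder image of a subset of the cube. Under a mild condition on the rate, these two properties are also sufficient. In dimension $d\ge2$ we obtain the optimal exponent for every set of thresholds. For example, one distribution can then be hard at all rational thresholds of an interval if and only if the smoothness is less than $d$.

**Keywords:** Individual rates of convergence, cost-sensitive classification, Hausdorff measure, critical values.

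## 1 Introduction

Consider a random pair $(X,Y)$ with values in $\mathbb R^d\times\{0,1\}$ and a sample $D_n$ of $n$ independent copies of it. Write $\mu$ for the law of $X$, and put $\eta(x)=\mathbf P\{Y=1\mid X=x\}$. Suppose that a wrong decision 1 costs $t$ and a wrong decision 0 costs $1-t$, where $0<t<1$. The risk of a decision function $g$ is

$$L_t(g)=t\,\mathbf P\{g(X)=1,Y=0\}+(1-t)\,\mathbf P\{g(X)=0,Y=1\}.$$

It is minimized by $g_t^*=I_{\{\eta>t\}}$, and

$$L_t(g)-L_t(g_t^*)=\int|\eta-t|\,I_{\{g\ne g_t^*\}}\,d\mu. \tag{1}$$

For $t=1/2$ the risk is half of the probability of error.

The costs are often not known when the data are processed. One then builds an estimate $\eta_n(x)=\eta_n(x,D_n)$ and compares it with $t$ later. The excess risk of this rule is

$$\Delta_n(t)=L_t(I_{\{\eta_n>t\}})-L_t(g_t^*).$$

For estimates with values in $[0,1]$, (1) gives two relations between classification and regression:

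$$\Delta_n(t)\le\int|\eta_n-\eta|\,d\mu,\qquad \int_0^1\Delta_n(t)\,dt=\frac12\int(\eta_n-\eta)^2\,d\mu .$$

(For the second, see Schervish [16].) Antos [1] showed that the rate given by the first relation is nearly attained at $t=1/2$ by a fixed smooth distribution. The second says that, on average over $t$, the rate is squared. So the same distribution cannot be that hard at all thresholds.

We ask **on which sets of thresholds a single distribution can be hard**. The question is specific to individual bounds, since in a minimax bound the worst distribution may change with $t$.

## 2 Lower bounds

We work with the Lipschitz classes of [1] in the supremum norm.

**Definition 1** *Let $\beta=R+\alpha$, where $R\ge0$ is an integer and $0<\alpha\le1$. For $f:\mathbb R^d\to\mathbb R$, let $\|f\|_\beta$ be the least $M$ such that the partial derivatives of $f$ of orders $0,\dots,R$ are bounded by $M$, and those of order $R$ are $\alpha$-Hölder with constant $M$. The class $\mathcal D_\beta$ consists of the distributions for which $X$ is uniform on $[0,1]^d$ and $\eta$ extends to $\mathbb R^d$ with $\|\eta\|_\beta<\infty$.*

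Put

$$\delta=d/\beta,\qquad a_n=n^{-\beta/(2\beta+d)}=n^{-1/(2+\delta)}.$$

Under a bound on $\|\eta\|_\beta$, the minimax rate is $a_n$ both for regression (Stone [18]) and for classification (Yang [21]). Antos [1] proved that for every positive sequence $b_n\to0$ and every sequence of rules, some distribution satisfies $\limsup_n\mathbf E\Delta_n(1/2)/(b_na_n)=\infty$. He also showed that $b_n$ cannot be omitted.

Bounds for a fixed distribution go back to Birgé [7]. For classes of decision functions they were developed by Antos and Lugosi [2], Bousquet et al. [8], and Hanneke and Moran [11]. Faster rates hold under a margin condition at the threshold; see Mammen and Tsybakov [12], Audibert and Tsybakov [3], and, for unequal costs, Xu et al. [20]. We are not aware of earlier lower bounds that hold for one distribution on a prescribed infinite set of thresholds.

Throughout, $T$ is a nonempty set whose closure lies in $(0,1)$. It need not be measurable.

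**Definition 2** *A positive sequence $\{r_n\}$ is an* **individual lower rate on $T$** *if for every sequence of estimates $\{\eta_n\}$ there is a distribution in $\mathcal D_\beta$ such that*

$$\limsup_{n\to\infty}\frac{\mathbf E\Delta_n(t)}{r_n}=\infty\qquad\text{for all }t\in T.$$

*The rate is* **persistent** *if this holds with the limit in place of the limit superior.*

Two properties of $T$ will matter. The first is its size. A *gauge* is a continuous nondecreasing function $\phi$ on $[0,\infty)$ that vanishes exactly at 0 and has $\phi(u)/u$ nonincreasing. The Hausdorff measure $\mathcal H^\phi(T)$ is zero if $T$ can be covered by intervals $J_i$ with $\sum_i\phi(|J_i|)$ arbitrarily small. We write $\mathcal H^s$ when $\phi(u)=u^s$. The Hausdorff, packing and upper box dimensions are denoted by $\dim_H$, $\dim_P$ and $\overline{\dim}_B$ (see [13]).

The second property does not depend on the rate.

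**Definition 3** *A set $S\subset\mathbb R$ is* **embeddable** *if there are points $x_t\in[0,1]^d$, $t\in S$, and a constant $K$ such that*

$$|t-t'|\le K|x_t-x_{t'}|^\beta\qquad(t,t'\in S). \tag{2}$$

Comparing volumes shows that an embeddable set has $\overline{\dim}_B\le\delta$. Conversely, $\overline{\dim}_B T<\delta$ is sufficient (Lemma 4). Every $T$ is embeddable if $\beta<d$ or $\beta\le1$.

Both properties are necessary for a lower bound.

**Theorem 1** *There is a sequence of estimates such that, for every distribution in $\mathcal D_\beta$ and every gauge $\phi$, the set*

$$\Big\{t\in(0,1):\ \limsup_{n\to\infty}\frac{\mathbf E\Delta_n(t)}{a_n\phi(a_n)}=\infty\Big\}$$

*is embeddable and has $\mathcal H^\phi$ measure zero.*

The statement about the measure combines the margin argument of [3] with a standard density theorem. Our main result is that there is no further obstruction.

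**Theorem 2** *Let $\phi$ be a gauge such that, for some $s<\delta$, $\phi(u)\ge u^s$ for all small $u$. Then $\{a_n\phi(a_n)\}$ is an individual lower rate on $T$ if and only if $T$ is embeddable and $\mathcal H^\phi(T)=0$. The hard distribution can be chosen with $\|\eta\|_\beta\le M$, where $M$ depends only on $T$, $\beta$ and $d$.*

REMARK 1. If $\beta<d$, every gauge is allowed, and the criterion is simply $\mathcal H^\phi(T)=0$. Every interval has a residual subset of $\mathcal H^\phi$ measure zero. Thus one distribution can be nearly as hard as regression at a typical threshold of an interval in the sense of Baire, although its rate is $O(a_n^2)$ at Lebesgue almost every threshold.

REMARK 2. The hard distribution is drawn from a prior that does not depend on the estimates, and almost every draw works. For countable $T$ the lower bounds therefore hold even if an unrelated rule $g_{n,t}$ is used for each $t$: take $\eta_n=g_{n,t}$ and intersect countably many events of probability one. If $T$ has the cardinality of the continuum, the rules must be linked in some way, since otherwise the index $t$ could list all regression functions.

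For $\beta\ge d$, Theorem 2 leaves out the smallest gauges. At the level of exponents, the answer is complete for every $T$ when $d\ge2$. Let $\theta(T)$ be the infimum of those $\theta$ for which $\{n^{-\theta}\}$ is an individual lower rate on $T$.

**Theorem 3** *If $d\ge2$, then*

$$\theta(T)=\begin{cases}\dfrac{(1+\dim_HT)\,\beta}{2\beta+d}&\text{if $T$ is embeddable,}\\[3mm] \dfrac{2\beta}{2\beta+d}&\text{otherwise.}\end{cases}$$

For bounds that hold at all large sample sizes, the packing dimension replaces the Hausdorff dimension.

**Theorem 4** *Let $0<s<\min(1,\delta)$. If $T$ is embeddable and $\dim_PT<s$, then $\{a_n^{1+s}\}$ is a persistent lower rate on $T$. Conversely, if it is a persistent lower rate, then $T$ is embeddable and $\dim_PT\le s$.*

For countable sets there is nothing between the regression rate and its square.

**Corollary 1** *Let $T$ be countable. If $T$ is embeddable, then $\{b_na_n\}$ is an individual lower rate on $T$ for every positive sequence $b_n\to0$. If it is not, then for the estimates of Theorem 1 every distribution in $\mathcal D_\beta$ has a threshold $t\in T$ with $\mathbf E\Delta_n(t)=O(a_n^2)$.*

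The case $T=\{1/2\}$ is Antos's result for these classes, apart from the value of $M$. Both alternatives occur for simple sets of costs.

**Corollary 2** *(a) The set of rationals in $[1/3,2/3]$ is embeddable if and only if $\beta<d$ or $\beta=d=1$.*

*(b) The set $\{k/(2k+1):k\ge1\}$, which corresponds to the cost ratios $k:(k+1)$, is embeddable if and only if $\beta<2d$.*

The construction in [1] places small bumps with random signs on the constant function $1/2$. We need instead a smooth function with infinitely many flat pieces, whose heights and volumes are both prescribed. The main difficulty is to find room for the transitions between them. This is done in Lemma 2 by an optimal transport argument.

## 3 Proofs

The letter $C$ denotes positive constants that may change from line to line. Balls and cubes are closed. We use the following known facts.

- **(F1)** If $|f|\le K$ and $|f(x)-f(y)|\le K|x-y|^\beta$ on a set $E\subset\mathbb R^d$, then $f$ has an extension with $\|f\|_\beta\le C(\beta,d)K$ whose derivatives of orders $1,\dots,R$ vanish on the closure of $E$ (Whitney's extension theorem, [17, Ch. VI, Theorem 4]).
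- **(F2)** If $\beta>1$ and $\|f\|_\beta<\infty$, then $\mathcal H^\delta(f(\{\nabla f=0\}))=0$ (Kučera and Moreira; see [10, Theorem 1.1]).
- **(F3)** For a polynomial $P$ of degree at most $R$ and a cube $Q$ of side $h$, the set $P(Q\cap\{|\nabla P|\le u\})$ can be covered by $C(R,d)$ intervals of length $uh$ (Yomdin [22]; see also [10]).
- **(F4)** If $F$ is $C^m$ and $|F^{(m)}|\ge1$ on an interval, then $|F|\le u$ on a subset of measure at most $C(m)u^{1/m}$ (see [9]).
- **(F5)** Given finitely many distinct $y_i\in\mathbb R^d$ and a cube $Q$, one can choose $\lambda_i\in\mathbb R$ so that the sets of points $p\in Q$ at which the index $i$ maximizes $\langle p,y_i\rangle-\lambda_i$ have any prescribed positive volumes summing to that of $Q$ ([4]).
- **(F6)** If $V$ is a proper closed convex function on $\mathbb R^d$, then each $z$ has a unique decomposition $z=p+y$ with $y\in\partial V(p)$. Both $p$ and $y$ are 1-Lipschitz functions of $z$ (Moreau [14]).

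Fix $\tau>0$ with $T\subset[5\tau,1-5\tau]$. Fix a smooth function $\chi:\mathbb R\to[3\tau,1-3\tau]$ with bounded derivatives that is the identity on $[4\tau,1-4\tau]$.

Let $\psi:\mathbb R^d\to[0,1]$ be smooth, compactly supported in $(0,1)^d$, and equal to 1 on $[1/8,7/8]^d$. For a cube $A$ of side $h_A$, let $\psi_A$ be the copy of $\psi$ rescaled to $A$. The *core* of $A$ is the part corresponding to $[1/8,7/8]^d$. For countably many cubes in $[0,1]^d$ with disjoint interiors,

$$\Big\|\sum_Ae_A\psi_A\Big\|_\beta\le C\sup_A|e_A|h_A^{-\beta}, \tag{3}$$

because at most two terms contribute at any pair of points. The same bound holds for any other smooth profile compactly supported in $(0,1)^d$.

All our lower bounds come from the following arrangement.

**Assumption 1** *We are given $\eta_0:\mathbb R^d\to[2\tau,1-2\tau]$ with $\|\eta_0\|_\beta<\infty$, and countably many cubes $A\subset[0,1]^d$ with disjoint interiors, called cells. Each cell carries a number $\epsilon_A\le\tau/2$ with $K^{-1}h_A^\beta\le\epsilon_A\le Kh_A^\beta$, where $K$ is fixed.*

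*We are also given countably many blocks, which may share cells. Block $i$ consists of an interval $J_i$, of $N_i$ cells with a common value $\epsilon_A=\epsilon_i$, and of a subset $B_{i,A}$ of the core of each of these cells. The sets $B_{i,A}$ have the same measure $v_i/N_i>0$, and*

$$|\eta_0(x)-t|\le\epsilon_i\qquad(x\in B_{i,A},\ t\in J_i).$$

*For some $p,\sigma>0$ we have $\sum_i\epsilon_i^p<\infty$, and $N_i\ge\epsilon_i^{-\sigma}$ for all but finitely many $i$.*

Let $c=(c_A)$ be independent uniform signs, and put

$$\eta^{(c)}=\eta_0+2\sum_Ac_A\epsilon_A\psi_A.$$

This function takes values in $[\tau,1-\tau]$, and by (3) it defines a distribution in $\mathcal D_\beta$.

**Lemma 1** *Under Assumption 1 there is $\kappa>0$ with the following property. For every $\{\eta_n\}$ and almost every $c$, all but finitely many $i$ satisfy*

$$\mathbf E\Delta_n(t)\ge v_i\epsilon_i/16\qquad\text{for all }t\in J_i\text{ and }n\le n_i:=\lfloor\kappa\epsilon_i^{-2-\delta}\rfloor,$$

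*where the expectation is taken under $\eta^{(c)}$.*

Note that $n_i\to\infty$ and $a_{n_i}\le C\epsilon_i$ for large $i$.

PROOF. Fix $i$, a sample size $n\le n_i$, and the signs outside block $i$. We drop the index $i$ where possible. Let $P_c$ be the law of $D_n$. Let $P_0$ be its law under the function $\eta'$ obtained by deleting the bumps of the block. With $\kappa=\tau^2K^{-\delta}/64$,

$$\int\Big(\frac{dP_c}{dP_0}\Big)^2dP_0=\Big(1+\int\frac{(\eta^{(c)}-\eta')^2}{\eta'(1-\eta')}\,d\mu\Big)^n\le\exp\big(4n\tau^{-2}\epsilon^2N(K\epsilon)^\delta\big)\le e^{N/16}.$$

For each cell of the block, let $q_A$ be the least median of $\eta_n$ on $B_{i,A}$. Put $\hat c_A(t)=1$ if $q_A>t$, and $\hat c_A(t)=-1$ otherwise. As $t$ runs through $\mathbb R$, the vector $\hat c(t)$ takes at most $N+1$ values, and these depend only on the data.

Let $F_{i,n}$ be the event that one of these vectors differs from the signs of the block in at most $N/4$ places. Under $P_0$ the data are independent of those signs, so by Hoeffding's inequality the event has probability at most $(N+1)e^{-N/8}$. Under the true joint law of the signs and the data, the Cauchy–Schwarz inequality gives

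$$\mathbf P(F_{i,n})\le\sqrt{N+1}\,e^{-N/32}.$$

This is at most $C\epsilon_i^{2+\delta+p}$, so $\sum_i\sum_{n\le n_i}\mathbf P(F_{i,n})<\infty$. Hence, for almost every $c$, all but finitely many $i$ satisfy $\mathbf P(F_{i,n}\mid c)\le1/2$ for all $n\le n_i$.

Now let $t\in J_i$. On $B_{i,A}$ we have $c_A(\eta^{(c)}-t)\ge\epsilon$. If $\hat c_A(t)\ne c_A$, the decision is wrong on at least half of $B_{i,A}$. Outside $F_{i,n}$, (1) therefore gives

$$\Delta_n(t)\ge\frac N4\cdot\frac{v}{2N}\cdot\epsilon=\frac{v\epsilon}8.\qquad\Box$$

The next lemma says that points can be inflated to disjoint balls of prescribed volumes, inside a bounded set, without shortening any distance.

**Lemma 2** *Let $x_i\in[0,1]^d$ and $r_i>0$ be countable families with $\sum_ir_i^d\le1$. There are points $z_i$ with $|z_i|\le C(d)$ such that*

$$|z_i-z_j|\ge|x_i-x_j|+r_i+r_j\qquad(i\ne j).$$

PROOF. By perturbation and a diagonal argument, we may assume that the $x_i$ are distinct and finite in number. We first treat most of the indices.

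*Claim.* Let $y_i$ be finitely many distinct points, let $W=\sum_ir_i^d$, and let $0<\epsilon\le1/2$. There is a $(1-\epsilon)^{-1}$-Lipschitz surjection $\Phi:\mathbb R^d\to\mathbb R^d$ with $|\Phi(z)-z|\le C(d)W^{1/d}/\epsilon$ such that $\Phi^{-1}(y_i)$ contains a ball of radius $r_i$, except for indices whose $r_i^d$ sum to at most $4^{-d}W$.

To prove it, let $Q=[0,16W^{1/d}/\epsilon]^d$. By (F5), choose

$$V(p)=\max_i\big(\langle p,y_i\rangle-\lambda_i\big)\qquad(p\in Q)$$

so that the set $P_i\subset Q$ on which $i$ attains the maximum has volume $(16r_i/\epsilon)^d$. These sets overlap only in null sets. Put $V=\infty$ outside $Q$, and let $\Theta(z)=y$ in the decomposition (F6).

The map $\Theta$ is 1-Lipschitz, and $z-\Theta(z)\in Q$. It is onto, because each $y$ is a subgradient of $V$ at a maximizer of $\langle p,y\rangle-V(p)$ over $Q$. Also, $\Theta(p+y_i)=y_i$ for $p\in P_i$.

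Go through the indices in order of decreasing $r_i$. If possible, choose $p_i\in P_i$ with $|p_i-p_j|>2r_j/\epsilon$ for all points $p_j$ chosen earlier. Otherwise declare $i$ exceptional. The sets $P_i$ with exceptional $i$ lie in the union of the balls $B(p_j,2r_j/\epsilon)$, which has volume at most $(4/\epsilon)^dW$. So the exceptional $r_i^d$ sum to at most $4^{-d}W$.

For the other indices put $\xi_i=p_i+y_i$. By (F6), $|\xi_i-\xi_j|\ge|p_i-p_j|$, so the balls $B(\xi_i,r_i/\epsilon)$ are disjoint. Let $\Psi$ be the identity outside these balls. Inside them put

$$\Psi(\xi_i+\rho e)=\xi_i+\frac{(\rho-r_i)^+}{1-\epsilon}\,e\qquad(|e|=1,\ 0\le\rho\le r_i/\epsilon).$$

Then $\Psi$ is a $(1-\epsilon)^{-1}$-Lipschitz surjection. It moves points by at most $W^{1/d}$ and maps $B(\xi_i,r_i)$ to $\xi_i$. The map $\Phi=\Theta\circ\Psi$ proves the claim.

Now apply the claim repeatedly, with $\epsilon=2^{-m-1}$ in round $m\ge1$, and call the resulting maps $\Phi_m$. The first round uses the points $x_i$. Round $m+1$ uses one preimage under $\Phi_m$ of each point that was exceptional in round $m$. In round $m$ we have $W\le4^{-d(m-1)}$, so the process stops.

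Let $F=\Phi_1\circ\Phi_2\circ\cdots$. Since $\prod_m(1-2^{-m-1})\ge1/2$, the map $F$ and all its partial compositions are 2-Lipschitz surjections. Moreover,

$$|F(z)-z|\le C\sum_m4^{-m}2^m\le C(d).$$

If index $i$ is settled in round $m$, then $\Phi_1\circ\dots\circ\Phi_m$ equals $x_i$ on a ball of radius $r_i$. The preimage of this ball under a 2-Lipschitz surjection contains a ball of half the radius. Thus $F=x_i$ on some ball $B(z_i',r_i/2)$. These balls are disjoint, and the Lipschitz bound gives

$$|x_i-x_j|\le2\big(|z_i'-z_j'|-r_i/2-r_j/2\big).$$

Take $z_i=2z_i'$. $\Box$

**Lemma 3** *Let $T$ be embeddable. There are $\omega>0$ and $M_0$, depending only on $T$, $\beta$ and $d$, with the following property. For any countable families $t_i\in T$ and $w_i>0$ with $\sum_iw_i\le1$, there are disjoint cubes $Q_i\subset[0,1]^d$ of side $\omega w_i^{1/d}$ and a function $\eta_0:\mathbb R^d\to[3\tau,1-3\tau]$ such that $\|\eta_0\|_\beta\le M_0$ and $\eta_0=t_i$ on $Q_i$.*

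PROOF. Apply Lemma 2 to the points $x_{t_i}$ of (2), with $r_i=w_i^{1/d}$. The cubes with centers $z_i$ and sides $r_i/\sqrt d$ have mutual distances greater than $|x_{t_i}-x_{t_j}|$. A similarity depending only on $d$ maps them to cubes $Q_i\subset[0,1]^d$. By (2),

$$|t_i-t_j|\le C\operatorname{dist}(Q_i,Q_j)^\beta.$$

Use (F1) to extend the function that equals $t_i$ on $Q_i$, and compose the extension with $\chi$. $\Box$

The next lemma uses the Cantor set construction behind Whitney's example [19]. Its qualitative form is a special case of Balka and Keleti [5, Theorem 4.3]. We need control of the constant.

**Lemma 4** *Let $0\le s<\delta$. Suppose that $S\subset[-K,K]$ can be covered by $Ku^{-s}$ intervals of length $u$ for each $0<u\le1$. Then $S$ is embeddable, with a constant depending only on $K,s,\beta,d$.*

PROOF. Let $\sigma=(s+\delta)/2$. Let $G(t)$ be the sum of $|I|^\sigma$ over all dyadic intervals $I=[a,b)$ of length at most 1 that meet $S$ and have $b\le t$. Then $G$ is nondecreasing and $G<C_0$ for a constant $C_0$.

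For $t<t'$ in $S$, take the least $k\ge0$ with $2^{-k}\le t'-t$. The dyadic interval of length $2^{-k}$ containing $t$ is counted in $G(t')$ but not in $G(t)$. Hence $(t'-t)^\sigma\le C(G(t')-G(t))$.

Next, expand $u\in[0,1)$ in base $2^d$ and regard its digits $u_j$ as vectors in $\{0,1\}^d$. With $\rho=2^{-\delta/\sigma}<1/2$, put $e(u)=\sum_{j\ge1}\rho^ju_j\in[0,1]^d$. If $u$ and $u'$ first differ in digit $j$, then

$$|u-u'|\le2^{-d(j-1)},\qquad|e(u)-e(u')|\ge\rho^j\,\frac{1-2\rho}{1-\rho}.$$

Thus $|u-u'|\le C|e(u)-e(u')|^{\beta\sigma}$, and $x_t=e(G(t)/C_0)$ satisfies (2). $\Box$

The last lemma is related to Morse's decomposition of a critical set into countably many pieces [15]; see also Bates and Norton [6]. We need a single embedding with a single constant, and obtain it by Yomdin's method of polynomial approximation [22].

**Lemma 5** *Let $\beta>1$, $\|f\|_\beta<\infty$ and $Z=\{x\in[0,1]^d:\nabla f(x)=0\}$. Then $f(Z)$ is embeddable.*

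PROOF. We may assume that $\|f\|_\beta\le1$. All constants then depend only on $\beta$ and $d$. Put

$$\ell(x)=\max_{1\le|\gamma|\le R}|D^\gamma f(x)|^{1/(\beta-|\gamma|)}\le1.$$

Taylor's formula gives

$$|f(y)-f(x)|\le C\big(\ell(x)+|x-y|\big)^\beta. \tag{4}$$

First fix $x\in Z$ with $\ell=\ell(x)>0$, and let $g(y)=\ell^{-\beta}(f(x+\ell y)-f(x))$. The derivatives of $g$ at 0 of order at most $R$ have modulus at most 1. One of them, of some order $k$ with $2\le k\le R$, has modulus 1. The derivatives of order $R$ are $\alpha$-Hölder with constant 1. So, on the unit ball, all derivatives of order at most $R$ are bounded by $C$ and are $\alpha$-Hölder with constant $C$.

By equivalence of norms on homogeneous polynomials, there are a unit vector $e$ and a constant $\rho=\rho(\beta,d)\in(0,1/2]$ such that $|\partial_e^kg|\ge1/C$ on $B(0,2\rho)$. In particular,

$$\ell(\cdot)>0\quad\text{on }B(x,\rho\ell(x)). \tag{5}$$

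Let $Z'$ be the set of critical points of $g$ in $B(0,\rho)$. Consider the cubes of a grid of side $h\le\rho/\sqrt d$ that meet $Z'$. They lie in $B(0,2\rho)$, and $|\partial_eg|\le Ch$ on them. Apply (F4) to $\partial_eg$ along lines parallel to $e$, with $m=k-1$. It shows that these cubes have total volume at most $Ch^{1/R}$. So there are at most $Ch^{-d+1/R}$ of them.

On each cube, a Taylor polynomial $P$ satisfies $|g-P|\le Ch^\beta$ and $|\nabla g-\nabla P|\le Ch^{\beta-1}$. By (F3), $g(Z')$ is covered by $Ch^{-d+1/R}$ intervals of length $h^\beta$. Lemma 4 applies with $s=(d-1/R)/\beta$. After rescaling, we obtain an embedding of

$$S_x=f\big(Z\cap B(x,\rho\ell(x))\big)$$

into $B(x,\rho\ell(x)/10)$ that satisfies (2) with a constant independent of $x$. If $x\in Z$ and $\ell(x)=0$, we put $S_x=\{f(x)\}$ and map this value to $x$.

It remains to join these embeddings. Apply the $5r$-covering theorem to the balls $B(x,\rho\ell(x)/5)$ with $x\in Z$ and $\ell(x)>0$. To the selected centers add all points of $Z$ with $\ell=0$. The sets $S_x$ belonging to these centers cover $f(Z)$. By disjointness and (5), two distinct centers satisfy

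$$|x-x'|\ge\rho\big(\ell(x)+\ell(x')\big)/5.$$

Assign each $t\in f(Z)$ to one center $x$ with $t\in S_x$, and let $x_t$ be its image under the embedding of $S_x$. If $t$ and $t'$ are assigned to distinct centers $x$ and $x'$, then $|x_t-x_{t'}|\ge|x-x'|/2$, while (4) gives $|t-t'|\le C|x-x'|^\beta$. So (2) holds for all pairs. The points $x_t$ form a bounded set, which can be rescaled into $[0,1]^d$. $\Box$

PROOF OF THEOREM 1. Divide $[0,1]^d$ into $m^d$ equal cubes, where $m=\lceil n^{1/(2\beta+d)}\rceil$. Let $\Pi_n(x,y)$ be the kernel of the orthogonal projection of $L_2(\mu)$ onto the piecewise polynomials of degree at most $R$. Put

$$\eta_n(x)=\frac1n\sum_{j=1}^nY_j\,\Pi_n(x,X_j).$$

The kernel is bounded by $Cm^d$ and vanishes unless $x$ and $y$ lie in the same cube. Since it reproduces polynomials, the bias is at most $Cm^{-\beta}\le Ca_n$. The fourth central moment is at most $C(m^{2d}n^{-2}+m^{3d}n^{-3})$. Hence

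$$\sup_x\mathbf E|\eta_n(x)-\eta(x)|^4\le Ca_n^4. \tag{6}$$

Put $H_t(u)=\mu\{|\eta-t|\le u\}$, and let

$$E=\{t:\ \limsup_{u\to0}H_t(u)/\phi(u)=\infty\}.$$

A wrong decision at $x$ implies $|\eta_n(x)-\eta(x)|\ge|\eta(x)-t|$. By (1), (6) and Markov's inequality,

$$\mathbf E\Delta_n(t)\le Ca_n\sum_{j\ge0}2^{-3j}H_t(2^ja_n).$$

If $t\notin E$, then $H_t(2^ja_n)\le C_t\phi(2^ja_n)\le C_t2^j\phi(a_n)$, so $\mathbf E\Delta_n(t)=O(a_n\phi(a_n))$. It suffices to prove the two assertions for $E$.

Given $K$, each $t\in E$ is the center of arbitrarily short intervals $[t-u,t+u]$ with $H_t(u)\ge K\phi(u)$. Choose disjoint intervals of this kind, of radii $u_j$, whose fivefold enlargements cover $E$. Then $\sum_j\phi(10u_j)\le10/K$. Since $K$ is arbitrary, $\mathcal H^\phi(E)=0$.

If $\beta\le1$, take $x_t=(t,0,\dots,0)$ in (2). Let $\beta>1$, and suppose that $t$ is not a critical value of $\eta$ on $[0,1]^d$. The level set of $t$ is then covered by finitely many open cubes, on each of which some first partial derivative is bounded away from zero. By compactness and Fubini's theorem, $H_t(u)=O(u)=O(\phi(u))$. Thus $E$ consists of critical values, and Lemma 5 applies. $\Box$

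PROOF OF THEOREM 2. Necessity follows from Theorem 1. For sufficiency we first prove a more general bound.

Let $T$ be embeddable and $0<s<\delta$. Take intervals $J_i$ that meet $T$, of lengths $0<\epsilon_i\le\tau/2$, and weights with

$$w_i\ge\epsilon_i^s,\qquad\sum_iw_i\le1.$$

Choose $t_i\in J_i\cap T$, and let $\eta_0$ and $Q_i$ be given by Lemma 3. Divide $Q_i$ into

$$N_i=\big\lceil(w_i\epsilon_i^{-\delta})^{1/d}\big\rceil^d\ge\epsilon_i^{s-\delta}$$

equal cells. Their side lies between $\omega\epsilon_i^{1/\beta}/2$ and $\omega\epsilon_i^{1/\beta}$. Let them form block $i$, with $\epsilon_A=\epsilon_i$ and with $B_{i,A}$ the whole core. Assumption 1 holds with $v_i=(3\omega/4)^dw_i$. By (3), $\|\eta^{(c)}\|_\beta\le M(T,\beta,d)$. Lemma 1 gives, for almost every $c$ and all but finitely many $i$,

$$\mathbf E\Delta_n(t)\ge w_i\epsilon_i/C\qquad(t\in J_i,\ n\le n_i). \tag{7}$$

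Now assume that $\mathcal H^\phi(T)=0$. For each $m\ge1$, cover $T$ by intervals that meet $T$ and whose lengths $\epsilon>0$ satisfy

$$\epsilon\le\tau/2,\qquad\phi(\epsilon)\ge\epsilon^s,\qquad\sum\phi(\epsilon)\le4^{-m}.$$

List the intervals of all these covers as $J_i$, and give $J_i$ the weight $w_i=2^m\phi(\epsilon_i)$ if it comes from the $m$th cover.

Every $t\in T$ lies in some interval $J_i$ of the $m$th cover. For large $m$, (7) and $a_{n_i}\le C\epsilon_i$ give

$$\frac{\mathbf E\Delta_{n_i}(t)}{a_{n_i}\phi(a_{n_i})}\ge\frac{2^m}{C}.$$

Let $m\to\infty$. $\Box$

PROOF OF THEOREM 3. By (6), $\{a_n\}$ is not a lower rate on $T$. By Theorem 1, neither is $\{a_n^{1+s}\}$ for $0<s<\dim_HT$, nor $\{a_n^2\}$ if $T$ is not embeddable. So $\theta(T)$ is at least the stated value.

For the opposite inequality we use the following consequence of Lemma 1. If each $t\in T$ lies in infinitely many $J_i$ with $v_i\ge\epsilon_i^s/C$, then $\theta(T)\le(1+s)/(2+\delta)$.

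*Case 1: $T$ is embeddable and $\dim_HT<\delta$.* Let $\dim_HT<s<\delta$. Cover each point of $T$ infinitely often by short intervals with $\sum_i\epsilon_i^s\le1$, and use the construction leading to (7) with $w_i=\epsilon_i^s$. Then let $s\downarrow\dim_HT$.

Case 1 includes all $T$ when $\beta<d$. So assume from now on that $\beta\ge d\ge2$. In the remaining cases the cells are placed on a slope, as follows.

Suppose that $\eta_0$ is an affine function of $x_1$ alone, with slope $\lambda>0$, on a box $I\times P$, where $P$ is a $(d-1)$-dimensional cube of side $l$. Let $\epsilon=h^\beta\le\tau/2$, where $h\le l/4$ and $\epsilon/\lambda\le h/4$. Halve the box in the direction $x_2$. Fill the halves with cells from two grids of side $h$, shifted against each other by $h/2$ in the direction $x_1$.

The projections of the cores on the $x_1$-axis have length $3h/4$ and follow each other in steps of $h/2$. Let $J$ be an interval of length $\epsilon$ which is the image under $\eta_0$ of an interval $I'\subset I$ at distance at least $h$ from the ends of $I$. Since $|I'|\le h/4$, it lies in the projection of the cores of a whole layer of cells. This layer, with the parts of its cores that lie over $I'$, is a block for $J$ with

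$$N\ge(l/h)^{d-1}/C,\qquad v\ge l^{d-1}\epsilon/(C\lambda). \tag{8}$$

*Case 2: $T$ is not embeddable.* Take $\eta_0(x)=\chi(x_1)$. For each large $m$, use the box

$$[4\tau,1-4\tau]\times[2^{-m},2^{1-m}]^{d-1}$$

with $h=2^{-m^2}$, and cover $T$ by at most $2/\epsilon$ intervals of length $\epsilon=h^\beta$ that meet $T$. By (8), Assumption 1 holds with $p=2$, and $v_i\ge\epsilon_i^{1+o(1)}$. Thus $\theta(T)\le2/(2+\delta)$.

*Case 3: $T$ is embeddable and $\dim_HT=\delta$.* By (F1), $T$ consists of critical values of a function with finite norm $\|\cdot\|_\beta$. By (F2), $\mathcal H^\delta(T)=0$. Choose intervals $U_m$ that meet $T$ and cover each of its points infinitely often, with lengths $0<u_m\le\tau/4$ and $\sum_mu_m^\delta\le1$.

Apply Lemma 3 with $t_m\in U_m\cap T$ and $w_m=u_m^\delta$. The cube $Q_m$ has side $l_m=\omega u_m^{1/\beta}$. Add to $\eta_0$ the function $8u_m(x_1-1/2)\psi(x)$, rescaled in $x$ to $Q_m$, for every $m$. The norm stays finite by (3), and the values stay in $[2\tau,1-2\tau]$. On the core of $Q_m$, the new function has slope $8u_m/l_m$ and range $[t_m-3u_m,t_m+3u_m]$.

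Fix $\zeta>0$. For all large $m$, the slope construction applies to this core with $\epsilon=u_m^{1+\zeta}$. Cover $U_m$ by at most $2u_m^{-\zeta}$ intervals of length $\epsilon$ that meet it. By (8), the corresponding blocks satisfy

$$N\ge u_m^{-\zeta(d-1)/\beta}/C,\qquad v\ge u_m^{\delta+\zeta}/C\ge\epsilon^{\delta+\zeta}/C.$$

Also $\sum_i\epsilon_i\le2\sum_mu_m<\infty$, because $\delta\le1$. So Assumption 1 holds, and $\theta(T)\le(1+\delta+\zeta)/(2+\delta)$. Let $\zeta\to0$.

An embeddable set has $\dim_HT\le\delta$, so there are no other cases. $\Box$

PROOF OF THEOREM 4. Let $\dim_PT<s'<s$, and write $T=\bigcup_mT_m$ with $\overline{\dim}_BT_m<s'$. For each $m$, take all dyadic intervals of lengths $2^{-k}$, $k\ge k_m$, that meet $T_m$. Give them the weights $2^{-ks'}$. If $k_m$ is large enough, their lengths are at most $\tau/2$ and their weights sum to at most $2^{-m}$.

For $t\in T$ and large $n$, use (7) with the least $k$ such that $n\le\kappa2^{k(2+\delta)}$. Since $2^{-k}\ge a_n/C$, this gives $\mathbf E\Delta_n(t)\ge a_n^{1+s'}/C$. Hence $\{a_n^{1+s}\}$ is persistent.

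For the converse, embeddability follows from Theorem 1. Use the estimates of that theorem. If $t_1,\dots,t_N$ are $a_n$-separated, then at most $1+|\eta_n(x)-\eta(x)|/a_n$ of them lie between $\eta_n(x)$ and $\eta(x)$. By (1) and (6),

$$\sum_{j=1}^N\mathbf E\Delta_n(t_j)\le\mathbf E\int|\eta_n-\eta|\Big(1+\frac{|\eta_n-\eta|}{a_n}\Big)d\mu\le Ca_n.$$

Let $S_m=\{t:\mathbf E\Delta_n(t)\ge a_n^{1+s}\text{ for all }n\ge m\}$. For $n\ge m$, an $a_n$-separated subset of $S_m$ has at most $Ca_n^{-s}$ points. So $\overline{\dim}_BS_m\le s$. For the hard distribution the sets $S_m$ cover $T$, and therefore $\dim_PT\le s$. $\Box$

PROOF OF COROLLARIES 1 AND 2. Given $b_n\to0$, take $0<s<\min(1,\delta)$ and put

$$\phi(u)=u^s+\sup_nb_n\min(1,u/a_n).$$

This is a gauge with $\phi(a_n)\ge b_n$, and countable sets have $\mathcal H^\phi$ measure zero. Theorem 2 gives the first part of Corollary 1. The second part is Theorem 1 with $\phi(u)=u$.

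In Corollary 2(a), the set is embeddable for $\beta<d$ by Lemma 4, and trivially for $\beta=d=1$. In the other cases $\beta>1$ and $\delta\le1$. An embedding would then give, by (F1) and compactness, a function with finite norm whose critical values include $[1/3,2/3]$. This contradicts (F2).

In (b), the distance from $t_k=k/(2k+1)$ to the other points of the set is of order $k^{-2}$. The set has box dimension $1/2$, so it is embeddable if $\delta>1/2$. Conversely, (2) implies that the balls $B(x_{t_k},k^{-2/\beta}/C)$ are disjoint. They lie in a bounded set, so $\sum_kk^{-2\delta}<\infty$, which means $\beta<2d$. $\Box$
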